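# Nested conditional moments and the scope of the quasi-relative interior condition for Fenchel duality in $L^1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex integral functionals on $L^1(\nu)$ under countably many moment constraints, given by bounded Borel functions on a standard Borel space. For finitely many constraints, a feasible point in the quasi-relative interior of the domain guarantees Fenchel duality. We determine all systems for which, for every finite measure $\nu$, such a point implies the closedness condition of Boţ and Wanka, under the necessary proviso that the functional is subdifferentiable at some feasible point. Up to finitely many arbitrary constraints, these are the systems which can be rewritten, for each $\nu$, as finitely many conditional moment constraints along a filtration, with a lower bound on certain nonzero minors of the weights. The same systems are characterized by a strong conical hull intersection property and by the existence of exponential densities with bounded exponent. For fixed $\nu$, we also determine the closed subspaces of $L^1(\nu)$ which satisfy Hoffman's error bound uniformly over all order intervals meeting them.

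**Key Words.** regularity condition, quasi-relative interior, Fenchel duality, strong conical hull intersection property, maximum entropy, conditional expectation

**AMS subject classification.** 49N15, 90C25, 90C46, 46E30

## 1 Introduction

Boţ and Wanka [6], extending a result of Burachik and Jeyakumar [9], obtained the subdifferential sum formula and Fenchel duality from the weak\* closedness of a sum of epigraphs of conjugates. They showed that the classical interior-point conditions imply this closedness. In $L^1$ pointwise constraints usually have empty interior, and one would like to use a point which is only strictly feasible almost everywhere. Borwein and Lewis [3] introduced the quasi-relative interior for this purpose. They proved that it suffices when there are finitely many linear constraints. For the entropy, the finite case was also treated by Csiszár [11].

With infinitely many constraints the theorem fails in general (cf. [2], [16], and [22] for prescribed marginals). One remedy is to enlarge the space of multipliers or of solutions, as in [18]. Another is to add a hypothesis involving the optimal value; the resulting conditions are not comparable with the closedness conditions [5]. Neither approach identifies the infinite systems for which the Borwein–Lewis condition remains sufficient.

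We identify them among countable systems of bounded Borel moment functions. As in the finite theorem, we ask for validity for every reference measure. We also assume that the objective has a subgradient at some feasible point, which is necessary for closedness. Apart from finitely many arbitrary equations, the constraints must be equivalent to prescribing

$$E_\nu[w_1x\mid\mathcal G_1],\ \dots,\ E_\nu[w_nx\mid\mathcal G_n],\qquad \mathcal G_1\subseteq\dots\subseteq\mathcal G_n,$$

where $n$ is finite and the bounded weights $w_k$ satisfy a condition on minors. That condition is automatic for integer weights. Conversely, all such systems have the desired duality theory. No filtration occurs in the hypothesis: it is produced by the existence of multipliers.

Several ingredients come from earlier work. The use of extreme annihilating measures goes back to de Branges [7] and Douglas [14]. The relation between circuits and Hoffman's error bound is classical in finite dimensions (see [15]). Finite matroids with small circuits have bounded depth, by a lemma of Seymour (see [12], [13]), and [8] gives a corresponding characterization of finite rational matrices. Related uniformity properties of subspaces of $\ell^2$ are studied in [1] and [10]. To our knowledge, the new steps are to derive a bound on circuits from dual attainment alone and to construct the decomposition measurably.

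Section 2 collects the notation and two lemmas. Section 3 states the main theorem and derives the bound on circuits. The filtration is constructed in Section 4, and Section 5 treats Fenchel duality and Hoffman's bound. Applications and conclusions follow in Sections 6 and 7.

## 2 Notations and preliminary results

Throughout, $\Omega$ is a standard Borel space, which we may regard as a Borel subset of $[0,1]$. A *prior* is a nonzero finite nonnegative Borel measure $\nu$ on $\Omega$. Signed measures are finite and carry the total variation norm. We write $\delta_C$ for the indicator function of a set, $N_C(x)$ for its normal cone and $\varepsilon_\omega$ for the unit mass at $\omega$. For functions, $x\sqsubseteq x'$ means that $x(\omega)$ lies between $0$ and $x'(\omega)$ almost everywhere. A point $x$ of a convex set $D$ belongs to the *quasi-relative interior* $\operatorname{qri}D$ if and only if $N_D(x)$ is a linear subspace [3].

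An *integral functional* is a function $f(x)=\int\varphi(\omega,x(\omega))\,d\nu$ on $L^1(\nu)$, where $\varphi$ is Borel and each $\varphi(\omega,\cdot)$ is proper, convex and lower semicontinuous. We require $\varphi(\cdot,x(\cdot))$ and $\varphi^*(\cdot,u(\cdot))$ to be integrable for some $x\in L^1(\nu)$ and some $u\in L^\infty(\nu)$. Then $f$ is proper, convex and lower semicontinuous, and $u\in\partial f(x)$ if and only if $u(\omega)\in\partial\varphi(\omega,x(\omega))$ almost everywhere [21].

Let $L\subseteq L^1(\nu)$ be a closed subspace and let $C=\bar x+L$ meet $\operatorname{dom}f$. The closedness condition is

$$(RC):\quad \operatorname{epi}f^*+\operatorname{epi}\delta_C^*\ \text{ is weak* closed in } L^\infty(\nu)\times\mathbb R.$$

By [6, Theorem 3.2] it is equivalent to

$$(f+\delta_C)^*(c)=\min_{y\in L^\perp}\{f^*(c-y)+\langle y,\bar x\rangle\}\qquad\forall c\in L^\infty(\nu),\tag{1}$$

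and it implies $\partial(f+\delta_C)=\partial f+N_C$. When $f=\delta_Q$, this sum formula is the *strong CHIP* of $\{C,Q\}$. We compare $(RC)$ with

$$(BL):\ C\cap\operatorname{qri}(\operatorname{dom}f)\ne\emptyset,\qquad\qquad (N):\ C\cap\operatorname{dom}\partial f\neq\emptyset .$$

Condition $(N)$ is necessary for $(RC)$, because $f+\delta_C$ has a subgradient somewhere by the Brøndsted–Rockafellar theorem.

**Definition 2.1** A *moment system* is a linear space $\mathcal A$ spanned by a sequence $(a_j)$ of bounded Borel functions on $\Omega$. For a prior $\nu$ put

$$L_\nu=L_\nu(\mathcal A)=\Big\{x\in L^1(\nu):\int a_jx\,d\nu=0\ \ \forall j\Big\},\qquad M_\nu=L_\nu^\perp .$$

Thus $M_\nu$ is the weak\* closure of $\mathcal A$ in $L^\infty(\nu)$.

**Definition 2.2** A signed measure $g$ is *annihilating* if $\int a_j\,dg=0$ for all $j$. It is *elementary* if, in addition, $g\neq0$ and every annihilating $\lambda$ with $|\lambda|\le|g|$ is a multiple of $g$. The system is *balanced*, with constant $\kappa\ge1$, if every elementary measure $g$ has finite support and

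$$\|g\|\le\kappa\,|g(\{s\})|\qquad\forall s\in\operatorname{supp}g .$$

**Definition 2.3** A *multistage system* consists of Borel functions $\rho_1,\dots,\rho_n$ and bounded Borel functions $w_1,\dots,w_n$ from $\Omega$ to $\mathbb R$. Put $\pi_k=(\rho_1,\dots,\rho_k)$ and $\mathcal G_k=\sigma(\pi_k)$. Its *solution space* for the prior $\nu$ is

$$\{x\in L^1(\nu):E_\nu[w_kx\mid\mathcal G_k]=0,\ k=1,\dots,n\}.$$

Its *incidence matrix* has a row for each pair $(k,t)$ with $t\in\mathbb R^k$ and a column for each $\omega\in\Omega$. The entry is $w_k(\omega)$ if $\pi_k(\omega)=t$, and $0$ otherwise. The system is *regular* if the nonzero minors of order at most $2^n$ of this matrix are bounded away from zero.

**Lemma 2.1** *Let $\lambda$ be an annihilating measure of norm one, carried by a Borel set $\Omega_0$. Write $\lambda=s|\lambda|$ with a Borel function $s:\Omega_0\to\{-1,1\}$. Then $\lambda=\int g\,dP(g)$ for a probability measure $P$ such that almost every $g$ is elementary, has norm one, is carried by $\Omega_0$ and satisfies $g=s|g|$. The identity holds for all bounded Borel test functions.*

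**Proof.** We may assume $|a_j|\le1$. Identify $\Omega$ with the graph of $(a_j)$ in the compact space $K=[0,1]\times[-1,1]^{\mathbb N}$, and extend $s$ by zero. The measures on $K$ of norm at most one which annihilate the coordinates $a_j$ form a weak\* compact, metrizable, convex set. By Choquet's theorem [20], $\lambda=\int g\,dP$ with $P$ carried by its extreme points. The identity extends to bounded Borel functions by the monotone class theorem.

Since $\int s\,d\lambda=1$, almost every $g$ satisfies $\int s\,dg=1$. Hence it has norm one, is carried by $\Omega_0$ and equals $s|g|$. Suppose that $zg$ is annihilating with $z$ bounded, and put $\alpha=\int z\,d|g|$. For small $t>0$ both measures $(1\pm t(z-\alpha))g$ are annihilating and have norm one. Extremality gives $zg=\alpha g$. $\square$

Write $a(\omega)=(a_j(\omega))_j\in\mathbb R^{\mathbb N}$. The following notions make sense for any map $a$ into a vector space. A *dependency* is a finitely supported measure $g$ with $\sum_\omega g(\{\omega\})a(\omega)=0$. A set is *independent* if it carries no nonzero dependency, and a *circuit* is a minimal dependent set. The finitely supported elementary measures are exactly the nonzero dependencies on circuits. Every dependency is a linear combination of such measures carried by its support.

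Being equal or lying in a common circuit is an equivalence relation [19], whose classes are called *components*. The spans of $a$ over the different components form a direct sum.

The next lemma is due to Seymour (see [13]). We include a proof for vectors.

**Lemma 2.2** *Suppose that all circuits have at most $r$ points, where $r\ge2$. Let $S$ be a circuit with $r$ points in a component $E$.*

*(a) If $S'\subseteq E$ is a circuit with $r$ points, then $\operatorname{lin}a(S)\cap\operatorname{lin}a(S')\ne\{0\}$.*

*(b) Every circuit $D\subseteq E$ of the map $a$ modulo $\operatorname{lin}a(S)$ has at most $r-1$ points.*

**Proof.** (a) Suppose the intersection is trivial. Then $S\cap S'=\emptyset$, and the dependencies on $S\cup S'$ are spanned by a dependency $g$ on $S$ and a dependency $g'$ on $S'$. Choose a circuit $Z$ meeting both sets for which $T=Z\setminus(S\cup S')$ has least cardinality. Then $T\ne\emptyset$. Let $z$ be a nonzero dependency on $Z$.

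We claim that $z,g,g'$ span the dependencies on $S\cup S'\cup T$. Otherwise their restrictions to $T$ form a space of dimension at least two. Then $z$ is a sum of two dependencies, each vanishing somewhere on $T$. Decompose these into dependencies on circuits. By minimality, none of the circuits meets both $S$ and $S'$. The terms meeting $S$ therefore add up to a dependency on $S\cup T$ which agrees with $z$ on $S$. It is nonzero and carried by $Z\setminus S'$, a contradiction.

The ratio $z/g$ is not constant on $S$, since $Z$ meets $S$ without containing it. So it takes some value $\alpha$ at least once and at most $r/2$ times. Choose $\beta$ in the same way on $S'$. The dependency $z-\alpha g-\beta g'$ vanishes at a point of $S$ and at a point of $S'$. By the claim its support is a circuit. This circuit has at least $r+|T|>r$ points, which is impossible.

(b) Suppose $|D|\ge r$. Then $D\cap S=\emptyset$. A nonzero dependency on $D$ modulo $\operatorname{lin}a(S)$ extends uniquely, over $r-1$ fixed points of $S$, to a dependency of $a$. The support of the extension is a circuit containing $D$. Thus $D$ itself is a circuit of $a$ with $r$ points. Its rank is $r-1$ both before and after factoring out $\operatorname{lin}a(S)$, contrary to (a). $\square$

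## 3 The characterization theorem

**Theorem 3.1** *For a moment system $\mathcal A$ on a standard Borel space the following statements are equivalent.*

*(i) For every prior $\nu$, every integral functional $f$ on $L^1(\nu)$ and every translate $C$ of $L_\nu$, conditions $(BL)$ and $(N)$ imply $(RC)$.*

*(ii) For every prior $\nu$, the sets $L_\nu$ and $Q_\nu=\{x\in L^1(\nu):|x|\le1\}$ have the strong CHIP.*

*(iii) For every prior $\nu$ and every $\bar x>0$ with $\log\bar x\in L^\infty(\nu)$, there is $y\in M_\nu$ such that $\int a_je^y\,d\nu=\int a_j\bar x\,d\nu$ for all $j$.*

*(iv) $\mathcal A$ has a balanced subspace of finite codimension.*

*(v) For every prior $\nu$, $L_\nu$ is a subspace of finite codimension in the solution space of a regular multistage system.*

*In that case the number of stages and the codimension in (v) can be bounded independently of $\nu$.*

Here we prove that (i) implies (ii) and (iii), and that each of these implies (iv). Theorem 4.2 will give (iv) $\Rightarrow$ (v) with the uniform bounds, and Theorem 5.2 will give (v) $\Rightarrow$ (i).

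**Proof of (i) $\Rightarrow$ (ii), (iii).** For (ii), take $f=\delta_{Q_\nu}$ and $C=L_\nu$. Both $(BL)$ and $(N)$ hold at $0$.

For (iii), take $C=\bar x+L_\nu$ and $f(x)=\int(x\log x-x)\,d\nu$ for $x\ge0$, with $f=+\infty$ otherwise. We have $\log\bar x\in\partial f(\bar x)$. Uniformly small perturbations of $\bar x$ stay in $\operatorname{dom}f$, so $N_{\operatorname{dom}f}(\bar x)=\{0\}$. Hence $(RC)$ holds. The sublevel sets of $f$ are weakly compact, so $f$ has a minimizer $x$ on $C$. The sum formula gives $y\in M_\nu\cap\partial f(x)$, that is, $x=e^y$. $\square$

**Proof of (ii) $\Rightarrow$ (iv) and (iii) $\Rightarrow$ (iv).** Let $\Gamma(t)=\partial|\cdot|(t)$ in case (ii) and $\Gamma(t)=\{e^t-1\}$ in case (iii). In both cases the following holds.

> $(*)$ For every prior $\sigma$ and every $c\in L^\infty(\sigma)$ there are $y\in M_\sigma$ and a bounded $x\in L_\sigma$ with $x\in\Gamma(c-y)$ almost everywhere.

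In case (ii), maximize $\langle c,\cdot\rangle$ on the weakly compact set $L_\sigma\cap Q_\sigma$ and use the strong CHIP at a maximizer. In case (iii), take $\nu=e^c\sigma$ and $\bar x=e^{-c}$, and change the sign of $y$.

The relation $\Gamma$ is monotone. For $|\xi|\le1/2$ there is a unique $t$ with $\xi\in\Gamma(t)$. It satisfies $|t|\le1$, and $t=0$ when $\xi=0$.

*Step 1: elementary measures have finite support.* Suppose that an elementary $g$ is not finitely supported. Then there are infinitely many disjoint sets of positive $|g|$-measure. Hence there is a Borel function $\theta:\Omega\to(0,1]$ whose essential infimum with respect to $|g|$ is zero. Put $\sigma=\theta|g|$.

If $x\in L_\sigma$ is bounded, then $x\sigma=\alpha g$ for some $\alpha$. Thus $|x|\theta=|\alpha|$ almost everywhere, which forces $x=0$. By $(*)$, every $c\in L^\infty(\sigma)$ belongs to $M_\sigma$. This is impossible, because $dg/d\sigma$ is a nonzero element of $L_\sigma$.

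By Lemma 2.1, it follows that an independent Borel set carries no nonzero annihilating measure.

*Step 2: subspaces of finite codimension.* For a finite independent set $F$ let $\mathcal A_F=\{h\in\mathcal A:h|_F=0\}$. If $g$ annihilates $\mathcal A_F$, then adding a suitable measure on $F$ gives a measure $\hat g$ which annihilates $\mathcal A$.

Let $g$ be elementary for $\mathcal A_F$. If it has an atom at a common zero of $\mathcal A_F$, it is a point mass. Otherwise $\hat g$ is elementary for $\mathcal A$. Indeed, an annihilating measure dominated by $|\hat g|$ agrees outside $F$ with a multiple of $\hat g$, and then also on the independent set $F$. By Step 1, $g$ has finite support in either case.

*Step 3: an unbounded candidate for a multiplier.* Suppose that no $\mathcal A_F$ is balanced. Start with $B_0=\emptyset$. Given a finite independent set $B_{m-1}$, choose an elementary measure $g_m$ for $\mathcal A_{B_{m-1}}$ and a point $s_m$ with

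$$g_m(\{s_m\})=1,\qquad\|g_m\|>m+1 .$$

Put $B_m=B_{m-1}\cup(\operatorname{supp}g_m\setminus\{s_m\})$. The support of $g_m$ avoids $B_{m-1}$ and $s_1,\dots,s_{m-1}$, since these points are common zeros of $\mathcal A_{B_{m-1}}$. The set $B_m$ is independent, because $g_m$ is elementary. The measure $\hat g_m$ annihilates $\mathcal A$ and is carried by $B_m\cup\{s_m\}$. The union $B=\bigcup_mB_m$ is independent too.

Define $y^*$ recursively. On $B_m\setminus B_{m-1}$ let $y^*=\pm\operatorname{sign}g_m$, with the common sign chosen so that

$$y^*(s_m):=-\int_By^*\,d\hat g_m\quad\text{satisfies}\quad|y^*(s_m)|\ge\|g_m\|-1>m .$$

Then $\int y^*d\hat g_m=0$ and $|y^*(s_m)|\le\|\hat g_m\|$.

*Step 4: a problem which forces this multiplier.* Choose $\xi_m\in\Gamma(-y^*(s_m))$ and $t_m>0$ with $\sum_mt_m(1+|\xi_m|)\|\hat g_m\|<\infty$. Define a prior $\sigma$ and a density $x^*$ by

$$\sigma=\sum_mt_m\big(\varepsilon_{s_m}+2(1+|\xi_m|)1_B|\hat g_m|\big),\qquad x^*\sigma=\sum_mt_m\xi_m\hat g_m .$$

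Every point of $B\cup\{s_1,s_2,\dots\}$ has positive mass. Moreover, $x^*(s_m)=\xi_m$ and $|x^*|\le1/2$ on $B$. Put $u^*(s_m)=-y^*(s_m)$, and on $B$ define $u^*$ by $x^*\in\Gamma(u^*)$. The function $c=y^*+u^*$ vanishes at each $s_m$ and is bounded by $2$ on $B$.

Apply $(*)$ to $\sigma$ and $c$, and put $u=c-y$. The measure $x\sigma-\sum_mt_mx(s_m)\hat g_m$ is annihilating and carried by $B$, hence zero. Also $\int y\,d\hat g_m=0$, since $y\in M_\sigma$. Therefore

$$\int(x-x^*)(u-u^*)\,d\sigma=\sum_mt_m(x(s_m)-\xi_m)\int(y^*-y)\,d\hat g_m=0 .$$

The choice of $t_m$ makes all the sums absolutely convergent.

The integrand on the left is nonnegative. So at each point $x=x^*$ or $u=u^*$, and in either case $x^*\in\Gamma(u)$. On $B$ this gives $u=u^*$, hence $y=y^*$. From $\int y\,d\hat g_m=0$ we now get $y(s_m)=y^*(s_m)$ for all $m$. This contradicts the boundedness of $y$. $\square$

## 4 Balanced systems and finite filtrations

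We select a largest circuit in each component, factor it out and repeat. There may be uncountably many components, and a Borel equivalence relation need not admit a measurable choice of representatives. Lemma 2.2 overcomes this: for two largest circuits, lying in the same component is a closed condition.

Put $*=-1$, a point outside $\Omega\subseteq[0,1]$, and $a(*)=0$.

**Lemma 4.1** *Let $a:\Omega\to\mathbb R^{\mathbb N}$ be a Borel map whose circuits have at most $r\geq 1$ points. Let $\nu$ be a prior and $n=1+r(r-1)/2$. There are a conull Borel set $\Omega_0$ and Borel maps $\rho_1,\dots,\rho_n:\Omega_0\to\Omega\cup\{*\}$ such that:*

*(a) the set $B$ of all their values other than $*$ is independent;*

*(b) $a(\omega)\in\operatorname{lin}\{a(\rho_1(\omega)),\dots,a(\rho_n(\omega))\}$ for all $\omega\in\Omega_0$;*

*(c) if $\rho_k(\omega)=\rho_l(\omega')\ne*$, then $k=l$ and $\rho_i(\omega)=\rho_i(\omega')$ for all $i\le k$;*

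*(d) each $\rho_k(\omega)\neq*$ lies in the component of $\omega$.*

**Proof.** We use induction on $r$. If $r=1$, the set $\{a\ne0\}$ is independent. Put $\rho_1(\omega)=\omega$ on it and $\rho_1(\omega)=*$ elsewhere.

Let $r\ge2$. By Lusin's theorem we may replace $\Omega$ by a conull union of increasing compact sets $K_l$, on each of which $a$ is continuous. This only refines the components. For each $p$, the tuples in $K_l^p$ which enumerate a circuit form the intersection of a closed set and an open set. Consequently the relation of lying in the same component is $\sigma$-compact. Moreover, the ordered circuits with $r$ points form a union of compact sets $\mathcal C_1,\mathcal C_2,\dots$, each contained in some $K_l^r$.

Let $R_m(\omega)$ be the set of members of $\mathcal C_m$ lying in the component of $\omega$. Suppose that this component contains a circuit $(s_1,\dots,s_r)$. By Lemma 2.2 (a), $R_m(\omega)$ consists exactly of those $(s_1',\dots,s_r')\in\mathcal C_m$ for which

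$$a(s_1),\dots,a(s_{r-1}),a(s'_1),\dots,a(s'_{r-1})$$

are linearly dependent. Hence $R_m(\omega)$ is always compact, possibly empty. For every open set $O$, the set $\{\omega:R_m(\omega)\cap O\neq\emptyset\}$ is $\sigma$-compact. Thus $R_m$ is a Borel map into the space of compact subsets of $[0,1]^r$.

Fix a Borel rule selecting a point from each nonempty compact set [17, Theorem 12.13]. Apply it to the first nonempty $R_m(\omega)$, if there is one. We obtain a circuit $S(\omega)=(s_1(\omega),\dots,s_r(\omega))$ which is Borel in $\omega$ and constant on components. Put $\rho_k=s_k$ for $k<r$. On components without a circuit of $r$ points put $\rho_k=*$ for $k<r$.

Where $S(\omega)$ is defined, take the first set $J$ of $r-1$ indices, in a fixed enumeration, for which $(a_j(s_k(\omega)))_{j\in J,\,k<r}$ is nonsingular. Let

$$a'(\omega)=a(\omega)-\sum_{k<r}\beta_k(\omega)a(s_k(\omega)),$$

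with the coefficients determined by $a'_j(\omega)=0$ for $j\in J$. Elsewhere put $a'=a$. The map $a'$ is Borel. On a component with a selected circuit $S$, it is obtained from $a$ by a linear projection with kernel $\operatorname{lin}a(S)$.

The vector $a'(\omega)$ stays in the span of the component of $\omega$. So every circuit of $a'$ lies in a single component of $a$. By Lemma 2.2 (b) it has at most $r-1$ points.

Apply the induction hypothesis to $a'$ and append the resulting maps to $\rho_1,\dots,\rho_{r-1}$. The components of $a'$ refine those of $a$, which gives (d) and then (b). The points $s_1,\dots,s_{r-1}$ are independent, and the later selected points in their component are independent modulo their span. This gives (a), and shows that no point is selected in both parts of the construction. Finally, (c) follows from the induction hypothesis and (d), since $\rho_1,\dots,\rho_{r-1}$ are constant on components. $\square$

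**Theorem 4.2** *Let $\nu$ be a prior. A subspace of $L^1(\nu)$ has the form $L_\nu(\mathcal A)$ with $\mathcal A$ balanced if and only if it is the solution space of a regular multistage system. If $\mathcal A$ has constant $\kappa$, then at most $1+\kappa(\kappa-1)/2$ stages are needed.*

**Proof.** "$\Rightarrow$" Circuits have at most $\kappa$ points, so Lemma 4.1 applies. For $\omega\in\Omega_0$ write

$$a(\omega)=\sum_{k=1}^nw_k(\omega)\,a(\rho_k(\omega)),\tag{2}$$

with $w_k(\omega)=0$ if $\rho_k(\omega)=*$. The coefficients are unique, and they are Borel by Cramer's rule. Outside $\Omega_0$ put $w_k=0$ and $\rho_k=*$.

Whenever $a(\omega)=\sum_{s\in I}\beta_sa(s)$ with $I$ independent, we have $|\beta_s|\le\kappa$. This is clear if $\omega\in I$. Otherwise $\varepsilon_\omega-\sum_s\beta_s\varepsilon_s$ is elementary, and we use that $\mathcal A$ is balanced. In particular $|w_k|\le\kappa$.

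By property (c), each nonzero row $(k,t)$ of the incidence matrix is determined by the point $t_k\in B$. After omitting zero rows, the column of $\omega\in\Omega_0$ is therefore the coordinate vector of $a(\omega)$ with respect to $B$.

Let $W$ be a nonsingular submatrix of order $p$, with rows $U\subseteq B$ and columns $V\subseteq\Omega_0$. Then $(B\setminus U)\cup V$ is independent. The entries of $W^{-1}$ are coordinates of the vectors $a(b)$, $b\in U$, with respect to this set. They are bounded by $\kappa$, so $|\det W|\ge1/(p!\,\kappa^p)$. Hence the multistage system is regular.

If $x$ belongs to its solution space, then $x\in L_\nu$ by (2), because $a_j\circ\rho_k$ is bounded and $\mathcal G_k$-measurable. Conversely, let $x\in L_\nu$ and let $h$ be a bounded Borel function on $\mathbb R^k$. Every dependency of $a$ in $\Omega_0$ is a dependency of the columns of the incidence matrix, so it annihilates $w_k\,(h\circ\pi_k)$. Lemma 2.1 gives $\int w_k\,(h\circ\pi_k)\,x\,d\nu=0$. Thus $x$ belongs to the solution space.

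"$\Leftarrow$" Let $\mathcal A$ be spanned by the functions $w_k\,(1_R\circ\pi_k)$, where $R$ is $\mathbb R^k$ or a rational box in $\mathbb R^k$. For every prior $\sigma$, the solution space is $L_\sigma(\mathcal A)$.

Let $g$ be elementary and put $\sigma=|g|$. For $k=1,\dots,n+1$ let

$$D_k=\{x\in L^\infty(\sigma):E_\sigma[w_lx\mid\mathcal G_l]=0,\ l=k,\dots,n\}.$$

Each $D_k$ contains the function $s=dg/d\sigma$, which has modulus one, and $\dim D_1=1$. For $k\leq n$ the map $h\mapsto hs$ embeds $L^\infty(\mathcal G_k,\sigma)$ into $D_k$, because the $\sigma$-algebras increase. On the other hand, $D_k$ is the kernel of a linear map from $D_{k+1}$ to $L^\infty(\mathcal G_k,\sigma)$. Hence $\dim D_{k+1}\le2\dim D_k$. It follows that $\dim L^\infty(\sigma)\le2^n$, so $g$ is supported on $p\le2^n$ points.

If $p\ge2$, the corresponding columns have rank $p-1$. By Cramer's rule the masses of $g$ are proportional, up to sign, to nonzero minors of order $p-1$. These are bounded above because the weights are bounded, and below by regularity. Thus $\mathcal A$ is balanced. $\square$

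If $\mathcal A'\subseteq\mathcal A$ has codimension $m$, then $L_\nu(\mathcal A)$ has codimension at most $m$ in $L_\nu(\mathcal A')$. This proves (iv) $\Rightarrow$ (v) in Theorem 3.1, with bounds independent of $\nu$.

## 5 Fenchel duality and Hoffman's bound

In this section the prior $\nu$ is fixed. A closed subspace $L\subseteq L^1(\nu)$ has the *lifting property* with constant $\kappa$ if

$$x\in L,\ d\sqsubseteq x\quad\Longrightarrow\quad\exists z\in L:\ d\sqsubseteq z\sqsubseteq x,\ \ \|z\|_1\le\kappa\|d\|_1.\tag{3}$$

**Lemma 5.1** *If $\mathcal A$ is balanced with constant $\kappa$, then $L_\nu(\mathcal A)$ satisfies (3).*

**Proof.** Assume $\|x\|_1=1$ and write $d=\theta x$ with a Borel function $\theta:\Omega\to[0,1]$. Decompose $x\nu=\int g\,dP$ as in Lemma 2.1, so that $|x|\nu=\int|g|\,dP$. Put

$$t(g)=\min\Big\{1,\ \kappa\int\theta\,d|g|\Big\}.$$

This function is measurable, since $|g|=sg$. Each point of $\operatorname{supp}g$ has $|g|$-mass at least $1/\kappa$, so $\theta\le t(g)$ on $\operatorname{supp}g$. The annihilating measure $\zeta=\int t(g)g\,dP$ therefore satisfies $|d|\nu\le s\zeta\le|x|\nu$ and $\|\zeta\|\le\kappa\|d\|_1$. Its density is the required $z$. $\square$

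**Theorem 5.2** *Let $L'\subseteq L^1(\nu)$ be the solution space of a regular multistage system, and let $L\subseteq L'$ be a closed subspace of finite codimension. Let $C$ be a translate of $L$ and $f$ an integral functional. Then $(BL)$ and $(N)$ imply $(RC)$. If $L=L'$, then $(N)$ alone implies $(RC)$.*

**Proof.** By Theorem 4.2 and Lemma 5.1, $L'$ satisfies (3).

*Step 1.* Let $F:L^1(\nu)\to[0,+\infty]$ be convex, with $F(0)=0$ and $F(x')\le F(x)$ whenever $x'\sqsubseteq x$. We prove

$$(F+\delta_{L'})^*(c)=\min_{y\in L'^\perp}F^*(c-y)\qquad\forall c\in L^\infty(\nu).\tag{4}$$

The inequality "$\le$" is immediate, so we may assume that the left side $v$ is finite.

Take $w\in\operatorname{dom}F$ and $x\in L'$. Let $w'$ be the pointwise median of $0,x,w$, and put $d=x-w'$. Then $d\sqsubseteq x$ and $|d|\le|x-w|$. With $z$ from (3) we have $x-z\sqsubseteq w'\sqsubseteq w$. Consequently

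$$\langle c,w\rangle-F(w)\le\langle c,x-z\rangle-F(x-z)+\|c\|_\infty\|w-x+z\|_1\le v+\beta\|w-x\|_1,$$

where $\beta=(1+\kappa)\|c\|_\infty$. Thus $F-\langle c,\cdot\rangle+\beta\operatorname{dist}(\cdot,L')\ge-v$.

The last summand is convex and continuous. Its conjugate is the indicator function of the ball of radius $\beta$ in $L'^\perp$. The classical Fenchel theorem gives $y$ in this ball with $F^*(c-y)\le v$, which proves (4).

*Step 2.* By $(N)$ there are $x_0\in C$ and $u_0\in\partial f(x_0)$. Replace $f$ by $f(x_0+\cdot)-f(x_0)-\langle u_0,\cdot\rangle$ and $C$ by $L$. This affects neither $(BL)$ nor the validity of (1). The new integrand is convex, nonnegative and zero at the origin, so (4) applies to $f$. If $L=L'$, we are done.

*Step 3.* Write $L=L'\cap\ker T$ with a continuous linear map $T:L^1(\nu)\to\mathbb R^m$. Let $x_1\in L\cap\operatorname{qri}(\operatorname{dom}f)$ and $D=L'\cap\operatorname{dom}f$. We claim that $0\in\operatorname{ri}T(D)$.

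Any function lying pointwise between two elements of $\operatorname{dom}f$ belongs to $\operatorname{dom}f$. Hence (4) applies to the indicator function of $\operatorname{dom}f-x_1$. If $\langle\eta,Tx\rangle\le0$ on $D$, it gives $y\in L'^\perp$ with $T^*\eta-y\in N_{\operatorname{dom}f}(x_1)$. This cone is a subspace, so $T^*\eta-y$ vanishes on $\operatorname{dom}f-x_1$. Therefore $\langle\eta,Tx\rangle=0$ on $D$, and the claim follows.

Now let $v=(f+\delta_L)^*(c)$ be finite; otherwise (1) is trivial. The convex function

$$p\mapsto\inf\{f(x)-\langle c,x\rangle:x\in L',\ Tx=p\}$$

has domain $T(D)$ and the finite value $-v$ at the relative interior point $0$. It has a subgradient $\eta$ there, which means that $(f+\delta_{L'})^*(c+T^*\eta)\le v$. By (4), $f^*(c+T^*\eta-y)\le v$ for some $y\in L'^\perp$. Since $y-T^*\eta\in L^\perp$, this proves (1). $\square$

The proof of Theorem 3.1 is now complete. Its necessity part uses all priors. With a uniform estimate in place of mere attainment, a single prior already forces the filtration.

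**Theorem 5.3** *Let $\nu$ be a prior on a standard Borel space and $L$ a closed subspace of $L^1(\nu)$. The following statements are equivalent.*

*(i) There is $\kappa\ge1$ such that, for every order interval $Q=\{x:l\le x\le u\}$ with $l,u\in L^1(\nu)$ and $Q\cap L\neq\emptyset$,*

$$\operatorname{dist}(x,L\cap Q)\le\kappa\operatorname{dist}(x,Q)\qquad\forall x\in L.$$

*(ii) $L$ is the solution space of a regular multistage system.*

**Proof.** "(ii) $\Rightarrow$ (i)" The space $L$ satisfies (3). Let $x\in L$ and $x_1\in L\cap Q$, and let $q$ be the pointwise projection of $x$ onto $Q$. Apply (3) to $q-x\sqsubseteq x_1-x$. The point $x+z$ lies between $q$ and $x_1$, hence in $L\cap Q$, and $\|z\|_1\le\kappa\operatorname{dist}(x,Q)$.

"(i) $\Rightarrow$ (ii)" Given $d\sqsubseteq x\in L$, apply (i) to the point $0$ and the order interval between $d$ and $x$. This interval is weakly compact, so we obtain (3).

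Let $M=L^\perp$. Choose a separable closed unital subalgebra $\mathcal B\subseteq L^\infty(\nu)$ which contains the function $\omega\mapsto\omega$ and a countable subset of $M$ whose annihilator is $L$, and which satisfies

$$\operatorname{dist}(h,M\cap\mathcal B)=\operatorname{dist}(h,M)\qquad\forall h\in\mathcal B.\tag{5}$$

To arrange (5), adjoin nearest points in $M$ for a dense sequence, repeat this countably often and take the closure.

A dense sequence in $\mathcal B$, including $\omega\mapsto\omega$, defines a Borel injection of $\Omega$ into a product of compact intervals. Let $K$ be the support of the image of $\nu$. By the Stone–Weierstrass theorem, this map identifies $\mathcal B$ with $C(K)$. A regular multistage system on $K$ pulls back to one on $\Omega$, with zero weights on a null set. So we may assume that $\Omega=K$ and $\mathcal B=C(K)$.

Let $\mathcal A$ be spanned by a dense sequence in $M\cap C(K)$. Then $L=L_\nu(\mathcal A)$, and by Theorem 4.2 it suffices to show that $\mathcal A$ is balanced.

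Let $g$ be elementary with $\|g\|=1$. For $h\in C(K)$, (5) gives

$$\int h\,dg\le\operatorname{dist}(h,M)=\sup\{\langle h,x\rangle:x\in L,\ \|x\|_1\le1\}.$$

By separation and metrizability, there are $x_i$ in the unit ball of $L$ with $x_i\nu\to g$ weak\* as measures. Since $\|g\|=1$, also $x_i^\pm\nu\to g^\pm$.

Let $\theta:K\to[0,1]$ be continuous. Apply (3) to $\theta x_i\sqsubseteq x_i$ to obtain $z_i$. Along a subsequence, $z_i^\pm\nu$ converge to measures $\zeta^\pm$ with

$$\theta g^\pm\le\zeta^\pm\le g^\pm,\qquad\|\zeta^+\|+\|\zeta^-\|\le\kappa\int\theta\,d|g| .$$

The measure $\zeta^+-\zeta^-$ is annihilating and dominated by $|g|$, so it equals $\alpha g$ for some $\alpha$. By continuity of $\theta$,

$$\theta(s)\le\alpha\le\kappa\int\theta\,d|g|\qquad\forall s\in\operatorname{supp}g .$$

Letting $\theta$ decrease to $1_{\{s\}}$ gives $|g|(\{s\})\ge1/\kappa$ at every point of the closed support. Thus $\mathcal A$ is balanced. $\square$

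## 6 Some applications

For countable $\Omega$, changes of prior can be absorbed into the objective. Theorem 3.1 then becomes a statement about one Banach space. We identify $\ell^1$ with $L^1(\nu_0)$, where $\nu_0(\{i\})=2^{-i}$, by $x\mapsto x\nu_0$. Integral functionals become separable convex functions.

**Corollary 6.1** *Let $L\subseteq\ell^1$ be a closed subspace. Conditions $(BL)$ and $(N)$ imply $(RC)$ for all integral functionals and all translates of $L$ if and only if $L$ is a subspace of finite codimension in the kernel of the incidence matrix of a regular multistage system.*

**Proof.** Sufficiency is Theorem 5.2. For necessity, write $L$ as the annihilator of a sequence in $\ell^\infty$. For any prior $\nu$ on $\mathbb N$, the hypothesis gives the strong CHIP of $L$ and $\{x\in\ell^1:|x_i|\le\nu(\{i\})\}$. Restricting the multipliers to the support of $\nu$ yields (ii) of Theorem 3.1. Now use (v) for $\nu_0$. $\square$

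**Corollary 6.2** *If $\mathcal A$ satisfies the conditions of Theorem 3.1, then its elementary measures have finite supports of bounded cardinality.*

**Proof.** Finiteness was shown in Section 3. Let $\mathcal A'\subseteq\mathcal A$ be balanced with constant $\kappa$ and have codimension $m$. On a circuit $D$ of $\mathcal A$, the dependencies of $\mathcal A'$ form a space of dimension at most $m+1$. This space has a basis of elementary measures, whose supports cover $D$. Hence $|D|\le\kappa(m+1)$. $\square$

**Corollary 6.3** *Let $\Omega$ be the edge set of a countable directed graph, and let $\mathcal A$ be spanned by the rows of its vertex–edge incidence matrix. The conditions of Theorem 3.1 hold if and only if the undirected cycles have bounded length. In that case $(N)$ alone implies $(RC)$.*

**Proof.** The circuits are the cycles, so necessity follows from Corollary 6.2. A summable circulation carried by a forest is zero, as one sees by adding the conservation equations on one side of an edge. Hence every elementary measure is a multiple of the unit flow around a cycle. Bounded cycle length therefore makes $\mathcal A$ balanced, and Theorems 4.2 and 5.2 apply. $\square$

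**Remark 1.** Bounded integer weights always give a regular system. Thus Theorem 5.2 covers martingale constraints over finitely many periods with bounded integer increments and arbitrary Borel information, together with finitely many further bounded moments. In contrast, prescribing both marginals on a product of two infinite standard Borel spaces produces circuits of unbounded size. By Corollary 6.2, all the statements of Theorem 3.1 fail for that system.

**Example.** The condition on minors is needed even for one stage. Let $\Omega=\mathbb N\times\{0,1\}$ and

$$L=\{x\in\ell^1(\Omega):x_{k,0}+x_{k,1}/k=0\ \ \forall k\},\qquad Q=\{x:|x_{k,0}|\le2^{-k},\ |x_{k,1}|\le2k\,2^{-k}\ \ \forall k\}.$$

Both $(BL)$ and $(N)$ hold for $f=\delta_Q$ at $0$. The functional $\sum_kx_{k,1}$ is maximal on $L\cap Q$ when $x_{k,1}=k2^{-k}$, where the bounds on these coordinates are inactive. A multiplier $y\in L^\perp$ would have to satisfy $y_{k,1}=1$, hence $y_{k,0}=k$. So no bounded multiplier exists.

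## 7 Conclusions

We have determined the countable systems of bounded Borel moments for which the quasi-relative interior condition, together with the necessary condition $(N)$, implies the closedness condition in $L^1(\nu)$ for every prior $\nu$. They consist of finitely many arbitrary moments and a regular system of conditional moments along a finite filtration. For a fixed prior, the regular multistage systems are exactly those with a uniform Hoffman bound. We have not decided whether dual attainment for a single nonatomic prior, without a uniform bound, already forces this structure up to finite codimension.

## References

[1] J. Antezana, G. Corach, M. Ruiz and D. Stojanoff, *Weighted projections and Riesz frames*, arXiv:math/0411326.

[2] J. M. Borwein, *On the failure of maximum entropy reconstruction for Fredholm equations and other infinite systems*, Mathematical Programming 61, 251–261, 1993.

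[3] J. M. Borwein and A. S. Lewis, *Partially finite convex programming, Part I: Quasi relative interiors and duality theory*, Mathematical Programming 57, 15–48, 1992.

[4] J. M. Borwein and A. S. Lewis, *Duality relationships for entropy-like minimization problems*, SIAM Journal on Control and Optimization 29, 325–338, 1991.

[5] R. I. Boţ and E. R. Csetnek, *Regularity conditions via generalized interiority notions in convex optimization: new achievements and their relation to some classical statements*, arXiv:0906.0453.

[6] R. I. Boţ and G. Wanka, *A weaker regularity condition for subdifferential calculus and Fenchel duality in infinite dimensional spaces*, Nonlinear Analysis 64, 2787–2804, 2006.

[7] L. de Branges, *The Stone–Weierstrass theorem*, Proceedings of the American Mathematical Society 10, 822–824, 1959.

[8] M. Briański, M. Koutecký, D. Král', K. Pekárková and F. Schröder, *Characterization of matrices with bounded Graver bases and depth parameters and applications to integer programming*, Mathematical Programming, 2024.

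[9] R. S. Burachik and V. Jeyakumar, *A dual condition for the convex subdifferential sum formula with applications*, Journal of Convex Analysis 12, 279–290, 2005.

[10] P. G. Casazza, *Characterizing Hilbert space frames with the subframe property*, arXiv:math/9811149.

[11] I. Csiszár, *I-divergence geometry of probability distributions and minimization problems*, Annals of Probability 3, 146–158, 1975.

[12] M. DeVos, O. Kwon and S. Oum, *Branch-depth: generalizing tree-depth of graphs*, European Journal of Combinatorics 90, 103186, 2020.

[13] G. Ding, B. Oporowski and J. Oxley, *On infinite antichains of matroids*, Journal of Combinatorial Theory, Series B 63, 21–40, 1995.

[14] R. G. Douglas, *On extremal measures and subspace density*, Michigan Mathematical Journal 11, 243–246, 1964.

[15] F. Ekbatani, B. Natura and L. A. Végh, *Circuit imbalance measures and linear programming*, in: Surveys in Combinatorics 2022, Cambridge University Press, 2022.

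[16] M. S. Gowda and M. Teboulle, *A comparison of constraint qualifications in infinite-dimensional convex programming*, SIAM Journal on Control and Optimization 28, 925–935, 1990.

[17] A. S. Kechris, *Classical descriptive set theory*, Springer, New York, 1995.

[18] C. Léonard, *Entropic projections and dominating points*, arXiv:0711.0206.

[19] J. Oxley, *Matroid theory*, second edition, Oxford University Press, 2011.

[20] R. R. Phelps, *Lectures on Choquet's theorem*, second edition, Springer, Berlin, 2001.

[21] R. T. Rockafellar, *Integrals which are convex functionals*, Pacific Journal of Mathematics 24, 525–539, 1968.

[22] L. Rüschendorf and W. Thomsen, *Note on the Schrödinger equation and I-projections*, Statistics & Probability Letters 17, 369–375, 1993.
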